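# Short Proofs of Convexity and Equilibrium for the One-on-One Reach-Avoid Game with Defender-Side Information Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the reach-avoid game of Zhao, Yan, He, and Duan, in which a faster defender guards a convex target while seeing the attacker with a constant delay. Their assumptions are kept: the capture radius exceeds the distance the attacker covers in one delay, and the initial separation exceeds the sum of the two. For one attacker and one defender, we give elementary proofs of their two theorems in every dimension. Convexity of the attack region follows by squaring its defining inequality and flattening a function of one variable. Subgame perfection follows from one penalty estimate, used forward in time for the attacker and backward in time for the defender. Here subgames start from commonly known positions, the attacker's strategy is taken in its forecast-free form, and each guarantee covers all plays in which the player follows its strategy. Finally, when the defender wins, we show that such plays exist against every opponent. This last result adds one constraint to the defender's strategy if the capture radius is less than the distance the defender covers in one delay.

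## I. Introduction

In a reach-avoid game, an attacker tries to approach a target and a defender tries to intercept it. The geometric method of Isaacs [2] forms the region that the attacker can reach before capture, and sends both players toward the point of this region nearest to the target. Two facts make the method useful: the region is convex, and the resulting strategies are in equilibrium.

Without delay, both facts are well understood. Yan et al. [3] proved convexity by a curvature computation in polar coordinates. Shorter proofs are due to Ivanov and Koshkin [4, Lemma 3.3], who write the region as an intersection of Apollonius balls, and to T. Zhao and Ji [5, Lemma 1], who square its defining inequality. Optimality has been established through the Hamilton-Jacobi-Isaacs (HJI) equation [3], [6], through strategies that use the attacker's current velocity [5], and through the monotonicity of the distance from the region to the target [4].

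Z. Zhao, Yan, He, and Duan [1] studied the game in which the defender's observations are delayed by $\tau$. Their Theorem 1 states that the attack region is convex, and their Theorem 2 that the geometric strategies form a subgame-perfect Nash equilibrium. The first proof differentiates the curvature of the boundary. The second quotes the equilibrium of the undelayed game and applies it after time $\tau$, although the defender's observations continue to lag.

The short arguments of [4], [5] do not settle these theorems. Let $r$ be the capture radius and $\bar v_A<\bar v_D$ the maximum speeds. The delayed region has the form of an undelayed one with capture radius $r-\bar v_D\tau$, which may be negative because [1] assumes only $r>\bar v_A\tau$. In that case the intersection in [4] becomes a union, and the function in [5] is no longer concave. The defender's strategies in those papers also use current observations.

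This paper makes three contributions, all under the assumptions of [1].

1. We prove the convexity theorem in a few lines, without parametrizing the boundary or computing its curvature.
2. We prove the equilibrium theorem without the HJI equation or any result on the undelayed game, and with the delay in force throughout. Subgames and the attacker's strategy are read as in the proof in [1]; Sections II and III-B make this precise.
3. We show that the strategies can be executed against every opponent when the defender wins, a question not raised in [1]. For $r<\bar v_D\tau$, this uses one extra constraint in the defender's strategy.

Several ingredients are borrowed. The squaring step is that of [5], and the flattening is what extends it to negative radii. The monotone quantity and a tangent half-space argument appear in [4]. Replacing an unseen evader by its reachable ball is classical [7]. Lemma 2 is an instance of exact penalization [8], and we differentiate the optimal value as in the envelope theorem of [9].

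Section II describes the game, and Section III proves the two theorems. Section IV treats the existence of plays and is not needed for Section III. Section V concludes.

## II. Problem Formulation

An attacker $A$ and a defender $D$ move in $\mathbb R^n$; in [1], $n=2$. We choose the unit of length so that $\bar v_A=1$, and write $\alpha=\bar v_D/\bar v_A$ and $u_+=\max\{u,0\}$. A *play* is a pair of Lipschitz paths $x_A^t$, $x_D^t$ with speeds at most $1$ and $\alpha$.

The target $\mathcal T$ is nonempty, closed, and convex. Thus $d(x)=\operatorname{dist}(x,\mathcal T)$ is convex and $1$-Lipschitz, and has no local minimum outside $\mathcal T$. A play ends at the first time $t_f$ at which $x_A^t\in\mathcal T$ or $\|x_A^t-x_D^t\|\le r$. We allow $t_f=\infty$. The attacker minimizes, and the defender maximizes,

$$J=\inf_{t\le t_f} d(x_A^t).$$

At time $t$, the attacker observes both current positions, whereas the defender observes $x_D^t$ and $x_A^{t-\tau}$, with $\tau>0$. In our units, the hypotheses of [1] are as follows.

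**Assumption 1** (Initial Positions and Parameters).

1. $D$ is at rest during $[0,\tau]$.
2. $x_A^0\notin\mathcal T$.
3. $\alpha>1$.
4. $\|x_A^0-x_D^0\|>r+\tau$.
5. $r>\tau$.

By conditions 1 and 4, capture can occur only after time $\tau$, and

$$\|x_A^t-x_D^t\|>r+(\tau-t)_+\qquad\text{for } t<t_f. \tag{1}$$

As in the backward induction of [1], a *subgame* starts at a time $t_0\ge0$ from positions known to both players. These may be any positions that a play reaches at a time $t_0<t_f$. The cost is then computed from $t_0$ on, and later observations remain delayed. We put

$$t_1=\max\{t_0,\tau\},\qquad \sigma(t)=\max\{t_0,t-\tau\}.$$

Thus $D$ can move from time $t_1$, and the latest position of $A$ known to it at time $t$ is $x_A^{\sigma(t)}$. The whole game is the case $t_0=0$.

## III. The One-Attacker-One-Defender Game

### A. Convexity of the Attack Region

For a triple $\xi=(y,z,s)$ with $y,z\in\mathbb R^n$ and $0\le s\le\tau$, define

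$$g_\xi(x)=\|x-z\|-\alpha\big(\|x-y\|-s\big)-r,\qquad \mathcal R(\xi)=\{x: g_\xi(x)\ge0\}.$$

The triple describes an attacker at $y$ with a head start $s$ over a defender at $z$. Let $\mathcal B(\xi)$ be the closed ball with center $y$ and radius $s$. Clearly

$$g_\xi(x)\ge\|x-z\|-r\qquad\text{for } x\in\mathcal B(\xi). \tag{2}$$

The attack region $\mathcal R_A^{total}$ of [1] is the union of the undelayed regions $\mathcal R(w,x_D^0,0)$ over all $w$ with $\|w-x_A^0\|\le\tau$. We first show that any failure of convexity of $\mathcal R(\xi)$ is confined to $\mathcal B(\xi)$.

**Lemma 1** (Convex Enlargement). *If $\alpha>1$ and $r>\tau$, then each $\mathcal R(\xi)$ lies in a convex set $\mathcal K(\xi)$ that coincides with it outside $\mathcal B(\xi)$.*

*Proof.* Put $\rho=\|x-y\|$ and $b=\alpha s-r$. Then $x\in\mathcal R(\xi)$ means $(\alpha\rho-b)_+\le\|x-z\|$. Squaring and subtracting $\rho^2$ gives the equivalent condition

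$$q(\rho):=(\alpha\rho-b)_+^2-\rho^2\ \le\ \|x-z\|^2-\|x-y\|^2=:L(x),$$

where $L$ is affine. We have

$$\tfrac12q'(\rho)=\max\{(\alpha^2-1)\rho-\alpha b,\,-\rho\}.$$

So $q$ decreases up to $\rho_0=\alpha b_+/(\alpha^2-1)$, and is increasing and convex afterward. The flattened function $\bar q(\rho)=q(\max\{\rho,\rho_0\})$ is therefore convex, nondecreasing, and at most $q$. Hence

$$\mathcal K(\xi)=\{x:\bar q(\|x-y\|)\le L(x)\}$$

is convex, contains $\mathcal R(\xi)$, and coincides with it where $\rho\ge\rho_0$. Finally, $\rho_0\le s$ because $s\le\alpha r$. ∎

**Theorem 1** (Convexity of the Attack Region). *Under Assumption 1, $\mathcal R_A^{total}=\mathcal R(x_A^0,x_D^0,\tau)$, and this set is convex.*

*Proof.* Let $\xi=(x_A^0,x_D^0,\tau)$. By condition 4 and (2), $\mathcal B(\xi)\subset\mathcal R(\xi)$. Hence $\mathcal R(\xi)=\mathcal K(\xi)$, which is convex.

Choosing $w$ nearest to $x$ shows that $x\in\mathcal R_A^{total}$ exactly when $\|x-x_D^0\|\ge r+\alpha(\|x-x_A^0\|-\tau)_+$. Outside $\mathcal B(\xi)$ this says $g_\xi(x)\ge0$, and on $\mathcal B(\xi)$ both inequalities hold. ∎

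The same argument gives the general criterion [1, Lemma 4], namely that $\{x:\|x-z\|-\alpha\|x-y\|+b\ge0\}$ is convex if $b\le(\alpha-1)\|y-z\|$. For $b\le0$ nothing is flattened. For $b>0$ the set contains the ball $\rho\le\rho_0$, because $(\alpha+1)\rho_0-b=b/(\alpha-1)\le\|y-z\|$.

### B. Optimal Strategies

When $\mathcal R(\xi)$ is nonempty, let

$$V(\xi)=\inf\{d(x):x\in\mathcal R(\xi)\},$$

and call any minimizer an *aim point* of $\xi$. This is the problem $\mathcal P^1(y,z,s)$ of [1]. We need one estimate for it.

**Lemma 2** (Penalty Estimate). *Let $\alpha>1$ and $\mathcal R(\xi)\ne\emptyset$. Then*

$$(\alpha-1)\|x-y\|\le g_\xi(y)\qquad\text{for } x\in\mathcal R(\xi), \tag{3}$$

*so aim points exist. For every $x\in\mathbb R^n$ and $\varepsilon\ge0$,*

$$g_\xi(x)\ge-\varepsilon\quad\Longrightarrow\quad V(\xi)\le d(x)+\frac{\varepsilon}{\alpha-1}. \tag{4}$$

*Moreover, $V$ is Lipschitz on its domain.*

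*Proof.* Moving $x$ a distance $\lambda$ toward $y$ raises $g_\xi$ by at least $(\alpha-1)\lambda$. Moving all the way gives (3), so $\mathcal R(\xi)$ is compact and contains $y$.

For (4), move a distance $\varepsilon/(\alpha-1)$, stopping at $y$ if it comes first. The new point lies in $\mathcal R(\xi)$, and $d$ is $1$-Lipschitz.

For the last claim, apply (4) to an aim point of $\xi'=(y',z',s')$, with $\varepsilon=\alpha\|y-y'\|+\|z-z'\|+\alpha|s-s'|$. ∎

Each player forms a triple from what it knows:

$$\xi_A(t)=\big(x_A^t,\ x_D^t,\ (\tau-t)_+\big),\qquad \xi_D(t)=\big(x_A^{\sigma(t)},\ x_D^t,\ t-\sigma(t)\big).$$

Its strategy is to head at full speed for an aim point of that triple:

$$\dot x_A^t=\frac{p-x_A^t}{\|p-x_A^t\|},\qquad p \text{ an aim point of } \xi_A(t),\quad t\ge t_0, \tag{5}$$

$$\dot x_D^t=\alpha\,\frac{p-x_D^t}{\|p-x_D^t\|},\qquad p \text{ an aim point of } \xi_D(t),\quad t\ge t_1. \tag{6}$$

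A player *follows* its strategy in a play if its equation holds for almost every such $t<t_f$. Ties between aim points may be broken arbitrarily.

For $t_0=0$, rule (6) is the defender's strategy in [1, (16)], and rule (5) for $t<\tau$ is [1, (17)]. For $t\ge\tau$, the attacker's strategy appears in [1] in two forms, which are identified there. The proof of [1, Theorem 2] uses (5). Formula [1, (16)] uses the triple $(x_A^t,x_D^{t+\tau},\tau)$, with a forecast of $x_D^{t+\tau}$.

We take (5) as the definition, since $x_D^{t+\tau}$ does not exist during the last $\tau$ time units of a play. Part (c) below shows that the equilibrium play obeys both forms. We make no claim about an attacker that acts on an incorrect forecast.

### C. Equilibrium Verification

When $A$ heads for an aim point, that point is still feasible a moment later, to first order. When $D$ heads for an aim point, that point was already feasible a moment earlier, to first order. Lemma 2 turns these observations into the two guarantees.

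**Theorem 2** (Subgame-Perfect Equilibrium). *Under Assumption 1, consider any subgame, and put $\xi_0=\xi_A(t_0)$ and $V_0=V(\xi_0)$.*

*(a) Every play in which $D$ follows (6) has $J\ge V_0$.*

*(b) Every play in which $A$ follows (5) has $J\le V_0$.*

*(c) Let $V_0>0$, and let $p$ be an aim point of $\xi_0$. If $A$ and $D$ run straight toward $p$ at full speed, from times $t_0$ and $t_1$ respectively, then both follow their strategies and $A$ is captured at $p$. In this play, $p$ is also an aim point of $(x_A^t,x_D^{t+\tau},\tau)$ for $t_0\le t<t_f-\tau$.*

*Hence no unilateral deviation is profitable in any subgame: (5) and (6) form a subgame-perfect Nash equilibrium.*

*Proof.* (a) Throughout the play, $\|x_A^t-x_D^t\|\ge r$. By (2) and the speed bound of $A$,

$$x_A^t\in\mathcal R(\xi_0)\ \text{ for } t\le t_1,\qquad x_A^t\in\mathcal R(\xi_D(t))\ \text{ for } t\ge t_1.$$

Since $\xi_D(t_1)=\xi_0$, it suffices to show that the Lipschitz function $v(t)=V(\xi_D(t))$ is nondecreasing.

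Fix $t>t_1$ at which $v$ is differentiable and (6) holds with aim point $p$. Pass from $\xi_D(t)$ back to $\xi_D(t-h)$, where $h>0$. The term $\|p-z\|$ grows by $\alpha h+o(h)$. With $k=\sigma(t)-\sigma(t-h)$, the point $y$ moves by at most $k$ and $s$ drops by $h-k$. So $\|p-y\|-s$ grows by at most $h$, and

$$g_{\xi_D(t-h)}(p)\ge g_{\xi_D(t)}(p)-o(h)\ge-o(h).$$

By (4), $v(t-h)\le v(t)+o(h)$. Thus $v'\ge0$ almost everywhere.

(b) By (2), $x_A^t\in\mathcal R(\xi_A(t))$, so $v(t)=V(\xi_A(t))$ is defined and Lipschitz. Fix $t$ at which $v$ is differentiable and (5) holds with aim point $p$. Pass from $\xi_A(t)$ forward to $\xi_A(t+h)$. The term $\|p-y\|$ drops by $h+o(h)$. The sum $\|p-z\|+\alpha s$ drops by at most $\alpha h$, because $z$ is at rest while $s>0$. Hence

$$g_{\xi_A(t+h)}(p)\ge g_{\xi_A(t)}(p)-o(h)\ge-o(h).$$

By (4), $v(t+h)\le v(t)+o(h)$. Thus $v'\le0$ almost everywhere, and $v\le V_0$ throughout.

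If the play ends in $\mathcal T$, then $J=0$. If it ends in capture, then (3) gives $\mathcal R(\xi_A(t_f))=\{x_A^{t_f}\}$, so $J\le v(t_f)\le V_0$.

Suppose that it never ends and that $\delta=J-V_0>0$. By (3) and the speed bounds, the aim points satisfy $\|p-x_A^t\|\le Ct$ for $t\ge t_1$, with a constant $C$. Convexity of $d$ then gives, almost everywhere,

$$\frac{\mathrm d}{\mathrm dt}\,d(x_A^t)\le\frac{d(p)-d(x_A^t)}{\|p-x_A^t\|}\le-\frac{\delta}{Ct}.$$

Integrating makes $d(x_A^t)$ negative for large $t$, a contradiction.

(c) Since $d$ has no local minimum outside $\mathcal T$, we have $g_{\xi_0}(p)=0$. By (1) and (2), $p\notin\mathcal B(\xi_0)$, so $A$ reaches $p$ at a time $t^*>t_1$. For $t<t^*$, each of the triples $\xi=\xi_A(t)$ and, when $t\ge t_1$, $\xi=\xi_D(t)$ satisfies

$$\|p-y\|-s=\frac{\|p-z\|-r}{\alpha}=t^*-\max\{t,t_1\}>0.$$

Thus $g_\xi(p)=0$ and $p\notin\mathcal B(\xi)$. By the triangle inequality, the players first come within distance $r$ at time $t^*$.

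The directions from $y$ and $z$ to $p$ never change. So $\nu=\nabla g_\xi(p)$ is the same for all these triples, and $\nu\neq0$ because $\alpha>1$. Let $H=\{x:\nu\cdot(x-p)\ge0\}$.

By Lemma 1, a segment from $p$ to a point of $\mathcal R(\xi)$ starts inside $\mathcal R(\xi)$. Hence $\mathcal R(\xi)\subset H$. A segment from $p$ to an interior point of $H$ starts inside $\mathcal R(\xi_0)$, where $d\ge d(p)$. By convexity and continuity, $d\ge d(p)$ on all of $H$.

Therefore $p$ is an aim point of every such $\xi$, including $\xi_D(t+\tau)=(x_A^t,x_D^{t+\tau},\tau)$. By (a), $A$ never enters $\mathcal T$, so $t_f=t^*$. ∎

## IV. Existence of Plays against Arbitrary Opponents

Theorem 2 exhibits the equilibrium play and bounds the cost of every play that arises from a unilateral deviation. One may also ask whether every deviation produces a play, that is, whether (5) and (6) have solutions against an arbitrary opposing path.

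The difficulty is that $\mathcal R(\xi)$ need not be convex when $y$ and $z$ are close, so the defender's aim point may jump. For example, take $\alpha=3$, $r=6$, $s=\tau=5$, $y=(0,0)$, and $z=(3,0)$. Then $\mathcal R(\xi)$ contains $(3.1,\pm1)$ but not $(3.1,0)$.

One extra constraint removes the difficulty. By conditions 3 and 5, $\kappa=\min\{\alpha,r/\tau\}>1$. Put

$$\widetilde{\mathcal R}(\xi)=\{x\in\mathcal R(\xi):\|x-z\|\ge\kappa\|x-y\|\}.$$

If $r\ge\alpha\tau$, the new constraint is redundant for every $\xi$.

**Proposition 1** (Existence of Plays). *Under Assumption 1, let $D$ choose its aim points by minimizing $d$ over $\widetilde{\mathcal R}$ instead of $\mathcal R$. Then Theorem 2 remains true. Moreover, in every subgame with $V_0>0$, each player can follow its strategy against every path of the other.*

*Proof.* With $\rho=\|x-y\|$, we have $\kappa\rho\le r+\alpha(\rho-s)_+$. So $\widetilde{\mathcal R}(\xi)$ contains every point of $\mathcal R(\xi)$ with $\|x-z\|\ge r$. This covers the points $x_A^t$ in part (a) and $p$ in part (c). Together with (1), it also gives $\widetilde{\mathcal R}(\xi_A(t))=\mathcal R(\xi_A(t))$.

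The proof of Lemma 2 applies to $\min\{g_\xi(x),\|x-z\|-\kappa\rho\}$, with $\kappa-1$ in place of $\alpha-1$. In the backward step of (a), $\kappa\|p-y\|$ grows by at most $\alpha h$. Hence Theorem 2 still holds.

Now let $\psi(\rho)=\max\{r+\alpha(\rho-s),\kappa\rho\}$. Squaring as in Lemma 1 gives

$$\widetilde{\mathcal R}(\xi)=\big\{x:(\psi(\rho)-\rho)(\psi(\rho)+\rho)\le L(x)\big\}.$$

Both factors are nonnegative, strictly increasing, and convex in $\rho$. Their product is thus strictly increasing and strictly convex in $\rho$, and so strictly convex in $x$.

When the minimum of $d$ is positive, the aim point is therefore unique, since the midpoint of two would be an interior minimizer. By compactness and the continuity of the minimum value, it depends continuously on $\xi$.

Before the play ends, the aim point also differs from the player's own position. For $A$, the point $x_A^t$ is interior to its region and lies outside $\mathcal T$. For $D$, we have $\|y-z\|>r-s>0$, so $z\notin\widetilde{\mathcal R}(\xi)$.

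The right-hand sides of (5) and (6) are thus continuous and bounded. Peano's theorem gives solutions until the play ends or the minimum reaches zero. For $D$, the proof of (a) excludes the latter. If it happens for $A$, then $A$ fixes an aim point $p\in\mathcal T$ and runs straight to it. The estimate for $g$ in (b) now has no error term, so $p$ remains an aim point. ∎

## V. Conclusion

This paper reproved the convexity and equilibrium theorems for the one-on-one reach-avoid game with defender-side information delay, under the assumptions of [1]. The attack region is convex because its squared defining inequality can fail to be convex only on a ball that the region already contains. The equilibrium, with subgames and strategies as specified above, follows from one penalty estimate applied in the two directions of time. Convexity passes to several defenders by intersection. The equilibrium for several defenders with different delays is not treated here.

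## References

[1] Z. Zhao, R. Yan, J. He, and X. Duan, "Multiplayer reach-avoid differential games with defender-side information delay," arXiv:2606.24542, 2026.

[2] R. Isaacs, *Differential Games*. Wiley, 1965.

[3] R. Yan, X. Duan, Z. Shi, Y. Zhong, and F. Bullo, "Matching-based capture strategies for 3D heterogeneous multiplayer reach-avoid differential games," *Automatica*, vol. 140, 2022; arXiv:1909.11881.

[4] S. Ivanov and E. Koshkin, "Discrete-time optimal pursuit in reach-avoid games," arXiv:2612.07371, 2026.

[5] T. Zhao and Z. Ji, "Helly numbers of reach-avoid games," arXiv:2612.25999, 2026.

[6] W. Huang, L. Liang, N. Xu, and F. Deng, "Value of multi-pursuer single-evader pursuit-evasion game with terminal cost of evader's position: Relaxation of convexity condition," arXiv:2510.27271, 2025.

[7] L. A. Petrosjan, *Differential Games of Pursuit*. World Scientific, 1993.

[8] F. H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley, 1983.

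[9] P. Milgrom and I. Segal, "Envelope theorems for arbitrary choice sets," *Econometrica*, vol. 70, no. 2, pp. 583–601, 2002.
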